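# A cube-root law for manipulating binary responses in Chain Event Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A manipulation of a Chain Event Graph (CEG) may choose the variable on which it acts in the light of what has already happened. We determine how much control this freedom guarantees. The setting is a finite CEG with $N$ positions, all open to manipulation, and a binary response read from the last edge of a path. The smallest CEG in which both responses keep probability at least $\varepsilon<1/2$, under every manipulation forcing at most $k$ edges per path, has
$$\Theta\big(k^2+k^3/L^2+k^3/L^3\big),\qquad L=\log\frac{1-\varepsilon}{\varepsilon},$$
positions. So $O(N^{1/3})$ forced edges always drive the response to one of its values with high probability, although the value cannot in general be prescribed. A single forced edge always suffices to move a balanced response by order $N^{-1/3}$. We also show that when both responses are possible, the least expected numbers $a,b$ of forced edges which make them certain satisfy $ab\min(a,b)\le16N$. This too is sharp up to a constant.

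## 1 Introduction

The usual intervention on a Bayesian Network (BN) sets a variable named in advance (Pearl, 2000). Thwaites & Smith (2006) argued that this is too coarse for asymmetric processes. Their *singular* manipulations of a CEG force one edge on each path, and the variable involved may differ from path to path. They and their successors gave conditions under which the effect of a given manipulation can be identified (Thwaites, Smith & Riccomagno, 2010; Thwaites, 2013).

Their case for the CEG rests on two claims: the graph is often small, and its manipulations are flexible. This paper links the two. We ask how large an effect these manipulations must be able to produce in a CEG of a given size.

The closest results bound the effect through the length $n$ of the process. A process with a balanced binary outcome has jumps of order $n^{-1/2}$ in the conditional probability of that outcome (Cleve & Impagliazzo, 1993; Khorasgani, Maji & Mukherjee, 2019). Up to logarithmic factors, $n^{1/2}$ adaptively placed interventions nearly fix the outcome. This was conjectured by Ben-Or & Linial (1985), and proved in increasing generality by Lichtenstein, Linial & Saks (1989), Kalai, Komargodski & Raz (2018) and Haitner & Karidi-Heller (2020); see also Efron (2026). A path may have $N$ edges, so for CEGs these results give the exponent $1/2$.

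We show that the correct exponent is $1/3$, and we find the whole trade-off between size, number of forced edges and effect. Once $k$ is large compared with $N^{1/3}$, the worst-case probability that the best manipulation fails is
$$\exp\big(-\Theta(k^{3/2}/N^{1/2})\big).$$
This holds until $k$ is of order $N^{1/2}$, and the probability is zero for $k\ge N^{1/2}$.

A cube root also appears in the work of Paterson, Peres, Thorup, Winkler & Zwick (2009) on stacking blocks, where order $d^3$ balanced moves of bounded length are needed to spread a mass over distance $d$. Lemma 1 below adapts their "spread" argument. Our problem has no bound on the size of a step, and it involves exponentially small probabilities. These features need a new family of manipulations and a new family of extremal graphs.

Section 2 gives the definitions and the main theorem. Section 3 constructs the manipulations, and section 4 constructs CEGs which resist them. Section 5 treats certainty, and section 6 returns to the comparison with BNs.

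## 2 CEGs and budgets

**Example 1.** A machine has $n$ components, inspected in turn, and each is faulty with probability $1/n$. The machine works if no fault is found. Its CEG has $n$ positions. One forced fault makes failure certain, but protecting $k$ components raises the probability of working only to $(1-1/n)^{n-k}$.

As Haitner & Karidi-Heller observe, this example shows that a general guarantee cannot prescribe the direction of the effect.

**Definition 1.** A *CEG with binary response* is a finite acyclic directed multigraph $C$ with a root $w_0$ and two sinks $w_\infty^0,w_\infty^1$. Its $N$ non-sink vertices are *positions*, and each can be reached from $w_0$. The edges $e$ leaving a position have positive *idle* probabilities $\pi(e)$ which sum to one. The response is $Y=y$ when the path ends at $w_\infty^y$.

This is the graph of Thwaites & Smith with its sink split according to the response. If a response depends on more than the last edge, the positions must first be refined to record it. Stages and colours play no part. We do not require positions with identical futures to be merged, since merging them lowers $N$ and changes no effect.

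We write $h(e)$ for the head of $e$, $\pi(w)$ for the probability of visiting $w$, and $x^\pm=\max(\pm x,0)$. The positions are listed so that every edge leads forwards.

**Definition 2.** A *manipulation* is a rule which, at each position and given the path so far, either keeps the idle probabilities or *forces* one outgoing edge by giving it probability one. It has *budget* $k$ if it never forces more than $k$ edges on a path.

The decision is taken before the idle edge is seen. We assume throughout that every position can be manipulated, and that unforced positions keep their idle probabilities. Rules may be randomised. Under a budget this gains nothing, because a randomised rule is a mixture of deterministic ones.

A deterministic rule of budget 1 is a singular manipulation of the underlying Event Tree, except that some paths may be left alone. Thwaites & Smith raise this variant in their final section.

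**Definition 3.** Let
$$\varepsilon_k(C)=\min\ \pi(Y=y\mid Do\ Int),$$
where the minimum is over $y\in\{0,1\}$ and all manipulations $Int$ of budget $k$. Let $N(k,\varepsilon)$ be the least number of positions in a CEG with $\varepsilon_k(C)\ge\varepsilon$.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for all integers $k\ge1$ and all $0<\varepsilon<1/2$,*
$$c_1\Big(k^2+\frac{k^3}{L^2}+\frac{k^3}{L^3}\Big)\le N(k,\varepsilon)\le c_2\Big(k^2+\frac{k^3}{L^2}+\frac{k^3}{L^3}\Big),\qquad L=\log\frac{1-\varepsilon}{\varepsilon}.$$

The proof is completed at the end of section 4.

## 3 Manipulations of small CEGs

The size of the graph enters through one observation. Two independent units which meet at a position tend to be separated by the next step, and their total separation is limited.

Consider a Markov chain started at a vertex $v$. Some positions may be designated as stopping points. From every other position the chain moves along an edge of $C$ or to an extra terminal state. Let $\mu(w)$ be the probability that it visits $w$, and let $U,U'$ be the final states of two independent runs.

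**Lemma 1.** *Let $g\ge0$ be a finite function on the states the chain can visit. Suppose that for each position $w$ from which it moves there is a random variable $G_w$, with mean $g(w)$, such that*
$$E\min\{g(\text{next state}),t\}\le E\min\{G_w,t\}\quad\text{for all }t\ge0. \tag{3.1}$$
*Then, summing over these positions,*
$$\sum_w\mu(w)^2\,E\big(g(w)-G_w\big)^+\le g(v)-E\min\{g(U),g(U')\}.$$

When $g$ is a martingale we take $G_w=g(\text{next state})$.

*Proof.* Run two independent copies. Treat the positions in order, advancing by one step any copy which is at the position being treated, and follow the smaller of the two values of $g$.

If one copy moves from $w$, then (3.1) and Jensen's inequality show that this minimum does not increase in expectation. Both copies move from $w$ with probability $\mu(w)^2$. In that case, applying (3.1) and Jensen's inequality to one copy, and then (3.1) to the other, bounds the new expected minimum by
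$$E\min\{G_w,g(w)\}=g(w)-E\big(g(w)-G_w\big)^+.$$
Adding the expected decreases gives the result. $\square$

This already gives a bound for singular manipulations.

**Proposition 1.** *Let $s=\pi(Y=0)\,\pi(Y=1)$. Some manipulation of budget 1 changes the probability of $Y=1$ by at least $s^{4/3}/(2N^{1/3})$.*

*Proof.* Suppose $s>0$, and let $\gamma>0$ be the largest change that budget 1 can produce. Put $g(w)=\pi(Y=1\mid w)$ and $t=\gamma/s$. Let $\Delta_w$ be the idle increment of $g$ at $w$, and let $B$ be the set of positions where $|\Delta_w|>t$ is possible.

Forcing an edge with increment above $t$ at the first opportunity gains at least $t$ times the probability that an opportunity arises. The same holds downwards. So the idle path meets $B$ with probability at most $2\gamma/t=2s$.

Stop the path when it meets $B$. The final value of $g$ then has variance $s-E[g(1-g)]\ge s/2$, and hence
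$$s/2\le\sum_{w\notin B}\pi(w)\,E\Delta_w^2 .$$
Outside $B$ we have both $E\Delta_w^2\le t^2$ and $E\Delta_w^2\le2tE\Delta_w^-$. Lemma 1 for the unstopped chain gives $\sum_w\pi(w)^2E\Delta_w^-\le s$. By the Cauchy–Schwarz inequality, $s^2/4\le2Nt^3s$, which is the claim. $\square$

For larger budgets we express the idle probabilities as the overlap of two manipulated ones, whose likelihood ratio depends only on the current position. Fix $Z>0$.

**Lemma 2.** *There is a function $z$ on the vertices, with values in $[-Z,Z]$ and with $z(w_\infty^1)=Z$, $z(w_\infty^0)=-Z$, having the following property. If $x(e)=z(h(e))-z(w)$ for the edges $e$ leaving a position $w$, then*
$$\sum_e\pi(e)\,e^{x(e)^+}=\sum_e\pi(e)\,e^{x(e)^-}. \tag{3.2}$$

*Proof.* Work backwards through the positions. The left side of (3.2) minus the right side is continuous in $z(w)$. It is non-negative at $\min_ez(h(e))$ and non-positive at $\max_ez(h(e))$, so it has a zero between them. $\square$

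Write $W\ge1$ for the common value in (3.2). Put $\delta(w)=1-1/W$, and define edge probabilities
$$q^1=\pi e^{x^+}/W,\qquad q^0=\pi e^{x^-}/W,$$
with path laws $Q^1,Q^0$. Then
$$q^0=e^{-x}q^1,\qquad \min(q^0,q^1)=(1-\delta)\pi,\qquad \delta=\sum_e\big(q^1-q^0\big)^+. \tag{3.3}$$

So $e^{-z}$ is a $Q^1$-martingale and $e^z$ is a $Q^0$-martingale. Also $e^z$ is an idle submartingale. Indeed $e^x=e^{x^+}+e^{-x^-}-1$, and by Jensen's inequality this has idle mean at least $W+1/W-1\ge1$. It follows that
$$Q^1(Y=1\mid w)=\frac{e^Z-e^{-z(w)}}{2\sinh Z},\qquad \pi(Y=1\mid w)\ge Q^0(Y=1\mid w)=\frac{e^{z(w)}-e^{-Z}}{2\sinh Z}.$$
Subtracting, we get
$$Q^1(Y=1\mid w)-\pi(Y=1\mid w)\le Q^1(Y=1\mid w)-Q^0(Y=1\mid w)\le\tanh(Z/2). \tag{3.4}$$

Exchanging the names of the responses replaces $z$ by $-z$. Once $Z$ is chosen we may therefore assume $z(w_0)\ge0$, and then
$$Q^1(Y=1)\ge\frac{e^Z}{1+e^Z}=\frac12+\frac12\tanh(Z/2). \tag{3.5}$$

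By (3.3), the law $Q^1$ is produced by a manipulation, which we call $Int_Z$. At $w$ it acts with probability $\delta(w)$, and then forces an edge drawn from
$$\nu=\big(q^1-(1-\delta)\pi\big)/\delta.$$
Note that $\nu(e)=0$ unless $x(e)>0$. Let $K$ be the number of edges forced. Acting with small probability in order to tilt a process gently is a device also used by Haitner & Karidi-Heller.

To bound $K$ we use the edge weights $r=\sqrt{q^0q^1}=q^1e^{-x/2}$. Let $R(v,w)$ be the sum, over all paths from $v$ to $w$, of the products of these weights. The exponents telescope, so
$$R(v,w)=Q^1(w\mid v)\,e^{(z(v)-z(w))/2}.$$

**Lemma 3.** *For every position $v$ and every set $B$ of positions,*
$$\sum_{w\in B}R(v,w)\,\delta(w)\le(2|B|)^{1/3}.$$

*Proof.* Apply Lemma 1 to $Q^1$ started at $v$, with the martingale $g=e^{z(v)-z}$. By (3.3), $E(g(w)-G_w)^+=g(w)\delta(w)$. Hence
$$\sum_wR(v,w)^2\delta(w)\le1-\min g\le1. \tag{3.6}$$

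At any position the smaller values of $q^0,q^1$ sum to $1-\delta$, and the larger values sum to $1+\delta$. The Cauchy–Schwarz inequality gives
$$\sum_er(e)\le\sqrt{1-\delta^2}\le1-\delta^2/2.$$
So $r$ defines a chain which is killed at $w$ with probability at least $\delta(w)^2/2$. It is killed at most once, and therefore $\sum_wR(v,w)\delta(w)^2\le2$. Finally, by Hölder's inequality,
$$\sum_BR\delta\le\Big(\sum R^2\delta\Big)^{1/3}\Big(\sum R\delta^2\Big)^{1/3}|B|^{1/3}.\qquad\square$$

The bound depends neither on $Z$ nor on the starting position. This is what will give us the exponential tail.

**Proposition 2.** *For every CEG with binary response and every $k\ge1$:*

(a) $\varepsilon_k(C)\le\frac12-\frac19\min\{1,\ k/(4N^{1/3})\}$;

(b) $\varepsilon_k(C)\le3\exp\big(-k^{3/2}/(18N^{1/2})\big)$;

(c) $\varepsilon_k(C)=0$ *if* $(k+1)^2>N$.

*Proof.* (a) Take $Z=\min\{1,k/(4N^{1/3})\}$. For $v=w_0$ we have $g\ge e^{-Z}$ in (3.6), so
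$$\sum_wQ^1(w)^2\delta(w)\le e^Z-1\le2Z.$$
The mean of $x$ under $q^1$ is the Kullback–Leibler divergence of $q^1$ from $q^0$. By Pinsker's inequality it is at least $2\delta^2$. The mean of $x$ under $q^0$ is non-positive. Writing $U$ for the sink reached and using (3.4),
$$2\sum_wQ^1(w)\delta(w)^2\le E_{Q^1}z(U)-E_{Q^0}z(U)\le2Z\tanh(Z/2)\le Z^2.$$
Hölder's inequality, used as in Lemma 3, now gives
$$EK=\sum_wQ^1(w)\delta(w)\le ZN^{1/3}\le k/4.$$

Follow $Int_Z$ until $k$ edges have been forced, and leave the process idle afterwards. The switch occurs with probability at most $1/4$. By (3.4) it then costs at most $\tanh(Z/2)$. By (3.5), the probability of $Y=1$ is at least
$$\tfrac12+\tfrac14\tanh(Z/2)\ge\tfrac12+Z/9.$$

(b) By (c), proved below, we may assume $k\le N$. Put
$$T=k^{3/2}/N^{1/2},\qquad Z=T/18,\qquad D=\lceil27(N/k)^{3/2}\rceil,\qquad \theta=(16D)^{-1/3}.$$
Cut the list of positions into consecutive blocks $B_1,\dots,B_J$ of size at most $D$, with $J\le1+T/27$. For $Int_Z$ started at $v$, let
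$$F(v)=E\big[(1+\theta)^K\,e^{(z(v)-z(U))/2}\big].$$
Then $F=1$ at the sinks. At a position $w$,
$$F(w)=\sum_e\big(r(e)+\theta u(e)\big)F(h(e)),\qquad u=\delta\nu e^{-x/2}. \tag{3.7}$$
Here $\sum_eu(e)\le\delta(w)$, since $\nu$ vanishes unless $x>0$.

Let $F_j$ be the maximum of $F$ over $B_j,\dots,B_J$ and the sinks, with $F_{J+1}=1$. For $v\in B_j$, expand the $r$-terms of (3.7) repeatedly until the path leaves $B_j$. The $r$-weights of the paths which leave sum to at most one. By Lemma 3,
$$F(v)\le F_{j+1}+\theta F_j\sum_{w\in B_j}R(v,w)\delta(w)\le F_{j+1}+\tfrac12F_j.$$
So $F_j\le2F_{j+1}$, and $F(w_0)\le2^J$. Since $z(U)-z(w_0)\le Z$, Markov's inequality gives
$$P(K>k)\le e^{Z/2}\,2^J(1+\theta)^{-k}.$$

By concavity, $\log(1+\theta)\ge D^{-1/3}\log(1+16^{-1/3})\ge D^{-1/3}/3$. Also $D\le28(N/k)^{3/2}$. Hence
$$k\log(1+\theta)-(J-1)\log2\ \ge\ \Big(\frac1{3\cdot28^{1/3}}-\frac{\log2}{27}\Big)T\ \ge\ \frac T{12}.$$
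Truncating $Int_Z$ after $k$ forced edges changes the path only if $K>k$. By (3.5), the truncated rule gives $Y=0$ with probability at most
$$e^{-Z}+2e^{Z/2-T/12}=3e^{-T/18}.$$

(c) This is a length–width argument in the manner of Moore & Shannon (1956). Put $\alpha(w_\infty^1)=0$, $\alpha(w_\infty^0)=\infty$ and
$$\alpha(w)=\min\Big\{\max_e\alpha(h(e)),\ 1+\min_e\alpha(h(e))\Big\}.$$
A budget of $\alpha(w_0)$ makes $Y=1$ certain. Define $\beta$ in the same way for $Y=0$, and suppose that $\alpha(w_0)$ and $\beta(w_0)$ both exceed $k$.

For $1\le i,j\le k+1$, let $w$ be the last position with $\alpha\ge i$ and $\beta\ge j$. No sink satisfies both conditions. Some child of $w$ has $\alpha\ge i$, so that child has $\beta<j$, and hence $\beta(w)=j$. In the same way $\alpha(w)=i$. These positions are distinct, so $N\ge(k+1)^2$. $\square$

## 4 CEGs which resist manipulation

When only small effects are allowed, a stopped random walk has the optimal order of size.

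**Proposition 3.** *For every odd $m$ there is a CEG with at most $2m^3$ positions and $\pi(Y=1)=1/2$, for which $\varepsilon_k(C)\ge\frac12-17k/m$ for all $k\ge1$.*

*Proof.* Take a fair $\pm1$ walk from 0. Stop it at $\pm m$ or after $n=m^2$ steps, and let $Y=1$ if it ends above zero. The positions are the pairs (time, level).

We may assume $d=2k<m$. Draw $n$ idle steps in advance, with partial sums $S_t$. A manipulation of budget $k$ replaces at most $k$ of these steps, so the manipulated walk stays within $d$ of $S_t$. The response is therefore unchanged unless one of the following happens:

1. $|S_n|\le d$;
2. $\max_tS_t$ or $-\min_tS_t$ lies in $[m-d,m+d)$;
3. after first reaching $m-d$, the walk reaches $-(m-d)$ before $m+d$, or the mirror image of this occurs.

Every value of $S_n$ has probability at most $1/m$. By reflection, so does every value of $\max_tS_t$. With the gambler's ruin formula for the third event, the three probabilities are at most $(2d+1)/m$, $4d/m$ and $2d/m$. Their sum is at most $17k/m$. $\square$

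This walk offers no resistance once $k\ge m$, since $m$ forced edges then decide the response. For large budgets we make steps towards the boundary expensive to force.

**Definition 4.** A *ladder* at level $i$ is given by heights $i=y_0>y_1>\dots>y_\ell=i-1$. It has one position at each of $y_0,\dots,y_{\ell-1}$, and is entered at $y_0$. From height $y_j$ one edge descends to $y_{j+1}$, with probability
$$\frac{i+1-y_j}{i+1-y_{j+1}},$$
and the other edge leaves for level $i+1$. Reaching $y_\ell$ means leaving for level $i-1$.

Height is an idle martingale, so a ladder performs one fair $\pm1$ step. Long ladders use many positions. We compensate by keeping a coarser record of time at the levels where they are used.

**Proposition 4.** *For integers $4\le m\le k$ there is a CEG with at most $2568\,(km^2+k^2)$ positions and $\varepsilon_k(C)\ge\frac14e^{-3k/m}$.*

*Proof.*

*The graph.* The process moves on levels $0,\dots,2m$ and starts at $m$. Level 0 gives $Y=0$, and level $2m$ gives $Y=1$. Each interior level $i$ has a ladder of length $\ell_i$ and a time unit $\tau_i$.

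- For $2\le i\le m$, take $\ell_i=\lceil m/i\rceil$ with equally spaced heights, and $\tau_i=\lceil\sqrt{m/i}\,\rceil$.
- For $i=1$, take $\ell_1=3k+1$ with $y_j=(1-1/m)^j$ for $j\le3k$, and $\tau_1=m$.
- For $i>m$, take the mirror image of the ladder at level $2m-i$, with the same time unit.

A clock starts at 0. Whenever the process enters an interior level $i$, including at the start, the clock advances to the next strictly larger multiple of $\tau_i$. The process then uses a copy of the ladder labelled by that level and time. If the new time would exceed $H=321km$, the process *times out* and the edge leads to $w_\infty^0$. For the analysis, such an edge keeps the height of the level it would have entered.

The graph is acyclic. Since $\sum_{i\le m}i^{-1/2}\le2\sqrt m$,
$$N\le\sum_i\frac{H\ell_i}{\tau_i}\le8Hm+\frac{8Hk}m=2568(km^2+k^2),\qquad \sum_i\tau_i\le10m.$$

Let $X$ denote height, and put $\rho=1-2/m$. Every edge multiplies $X$ by at least $\rho$, except for the last descending edge of a ladder at level 1. For $2\le i\le m$ this holds because a descent is at most $i/m$ and starts above $i/2$. For $i>m$ a fall is at most 2 and starts above $m$. The corresponding statement holds for $2m-X$, with the exception at level $2m-1$.

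It is therefore enough to bound the probability of reaching level $2m$. The same argument applied to $2m-X$ deals with level 0.

*A change of measure.* Fix a deterministic manipulation of budget $k$, with path law $P$. Let $P^*$ be the law obtained with the same rule when each unforced edge from height $X$ to height $X'$ has probability $\pi(e)X'/X$. This is Doob's transform by the martingale $X$. On a path which reaches level $2m$,
$$\frac{P(\text{path})}{P^*(\text{path})}=\prod_{\text{unforced}}\frac X{X'}=\frac12\prod_{\text{forced}}\frac{X'}X\ \ge\ \frac12\rho^k\ \ge\ \frac12e^{-3k/m}.$$
It remains to show that under $P^*$ each of the other two endings has probability at most $1/4$.

*Reaching level 0.* The process must first reach height $(1-1/m)^{3k}$. Until then $\rho^{K_t}/X_t$ is a $P^*$-supermartingale, where $K_t$ counts the edges forced so far. It starts at $1/m$. At that height it is at least 1, because $\rho\ge(1-1/m)^3$ for $m\ge4$. So this ending has probability at most $1/m\le1/4$.

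*Timing out.* Let $V_i$ be the number of ladders entered at level $i$, and put $\phi(j)=(j-i)^+$. Under $P^*$, an unmanipulated ladder at level $j$ leads upwards with probability $(j+1)/(2j)\ge1/2$. Its expected change in $\phi$ is therefore non-negative, and is at least $1/2$ when $j=i$.

Couple each passage through a ladder with an unmanipulated passage, up to the first forced edge. The exits agree if no edge is forced, and differ by at most 2 otherwise. At most $k$ passages contain a forced edge, and $0\le\phi\le2m$. Summing over passages gives
$$\tfrac12E^*V_i-2k\le2m,$$
so $E^*V_i\le8k$ and $E^*\sum_i\tau_iV_i\le80km$.

A time-out requires $\sum_i\tau_iV_i>H-m\ge320km$. By Markov's inequality this has probability at most $1/4$. $\square$

*Proof of Theorem 1.* Suppose $\varepsilon_k(C)\ge\varepsilon$. Proposition 2(c) gives $N\ge k^2$. Since $\log(3/\varepsilon)\le L+2$, Proposition 2(b) gives
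$$N\ge\frac{k^3}{324(L+2)^2}.$$
Also $\frac12-\varepsilon=\frac12\tanh(L/2)\le L/4$. So for $L<4/9$, Proposition 2(a) gives $N\ge k^3/(9L)^3$. Together these prove the lower bound.

For the upper bound with $L<6$, use Proposition 3 with the least odd $m\ge17k/(\frac12-\varepsilon)$. In this range $\frac12-\varepsilon$ is at least a constant multiple of $L$, so $N=O(k^3/L^3)$.

For $L\ge6$ we may assume $k\ge4$, because $N(k,\varepsilon)$ is non-decreasing in $k$. Use Proposition 4 with $m=\max\{4,\lceil6k/L\rceil\}$. Then
$$\tfrac14e^{-3k/m}\ge e^{-L}\ge\varepsilon,$$
and $N=O(k^2+k^3/L^2)$. $\square$

## 5 Making a response certain

Theorem 1 shows that certainty can require a budget of order $N^{1/2}$. If forced edges are counted on average, the cube root returns. Let $a$ and $b$ be the least expected numbers of forced edges among manipulations which make $Y=1$ and $Y=0$ certain, respectively.

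**Theorem 2.** *In a CEG with binary response in which both responses are possible,*
$$ab\,\min(a,b)\le16N.$$
*Conversely, for all integers $m\ge2$ and $\ell\ge1$ there is such a CEG with at most $2\ell m^3$ positions, $a\ge cm$ and $b\ge\ell m$, where $c>0$ is an absolute constant.*

*Proof.* Forcing a whole path shows that $a,b\le N$, so we may assume $\min(a,b)>4$. Let $a(w),b(w)$ be the same costs for a process started at $w$, infinite where the response is impossible. At $w$ we may either wait or force an edge, so
$$a(w)\le\sum_e\pi(e)\,a(h(e)),\qquad a(w)\le1+\min_ea(h(e)), \tag{5.1}$$
and likewise for $b$.

Call $w$ *active* if $a(w)>1$ and $b(w)>1$. At a child of an active position both costs are positive. Both responses are then possible from that child, so both costs are finite.

By (5.1), at an active $w$ we can choose numbers $A_e\in[a(w)-1,\ a(h(e))]$ with idle mean $a(w)$. Choose $B_e$ in the same way for $b$, and put
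$$\kappa_e=\min\{A_e/a(h(e)),\ B_e/b(h(e))\}.$$
Consider the chain from $w_0$ which, at an active position, follows $e$ with probability $\pi(e)\kappa_e$. With the remaining probability it goes to a terminal state where both costs are 0. It stops at inactive vertices.

Since $\kappa_e\min\{a(h(e)),t\}\le\min\{A_e,t\}$, condition (3.1) holds for $a(\cdot)$ with $G_w=A$. Also $a(\cdot)$ is a supermartingale for this chain. The same is true of $b(\cdot)$. Put $\xi=A-a(w)$ and $\eta=B-b(w)$. Lemma 1 gives
$$\sum_w\mu(w)^2\,(E\xi^-+E\eta^-)\le a+b. \tag{5.2}$$

Next, $\kappa_e\,a(h(e))\,b(h(e))\ge A_eB_e$. So at $w$ the product of the two costs falls in expectation by at most
$$\lambda(w)=(-E\xi\eta)^+.$$
The variables $\xi,\eta$ have mean zero and are at least $-1$. From $(1+\xi)(1+\eta)\ge0$ we get $\lambda\le1$. From $-\xi\eta\le\xi^++\eta^+$ we get $\lambda\le E\xi^-+E\eta^-$. Thus $\lambda^2\le E\xi^-+E\eta^-$, and by (5.2) and the Cauchy–Schwarz inequality,
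$$\sum_w\mu(w)\lambda(w)\le\sqrt{N(a+b)}.$$

When the chain stops, one cost is at most 1, so the product of the costs is at most their sum. That sum has expectation at most $a+b$. Therefore
$$ab\le a+b+\sqrt{N(a+b)}.$$
Since $a+b\le ab/2$, we get $a^2b^2\le8N\max(a,b)$, which proves the first statement.

For the converse, run a walk on $0,\dots,2m$ from $m$, stopped at either end or after $m^2$ steps. Perform every step by a ladder of length $\ell$ with equally spaced heights. Let $Y=0$ exactly when level 0 is reached.

A forced edge lowers the height by at most $1/\ell$, and an unforced step has mean zero. Hence $b\ge\ell m$.

Now draw the idle steps in advance, as in Proposition 3. With probability bounded away from zero, the unstopped idle walk reaches $-m/2$ or below within $m^2$ steps while staying below $3m/2$. (The probability is positive for each $m\ge2$, and has a positive limit by Donsker's theorem.) Each forced edge displaces the walk by at most 2. On this event, at least $m/4$ forced edges are needed to prevent $Y=0$. So $a\ge cm$. $\square$

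## 6 Control on CEGs and BNs

These guarantees depend on letting the manipulated variable change with the path. Consider the tribes function of Ben-Or & Linial. Here $n$ fair bits are split into blocks, and $Y=1$ when some block contains only ones. For a suitable block size both responses have probability bounded away from zero. Any manipulation of one fixed variable then has effect $O(\log n/n)$, even if its setting depends on the past. The CEG has at most $2n$ positions, so Proposition 1 has no analogue for atomic interventions.

The results apply to a fully observed causal BN through its CEG. Suppose the BN has $n$ variables, and its CEG, refined to record a binary response, has at most $w$ positions per variable. Then one value of the response can be made certain with $O((nw)^{1/3})$ interventions on average. This is below the square-root bounds whenever $w=o(\sqrt n)$. The number of stages gives no such guarantee, since the CEGs of Proposition 3 need only one stage.

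The best manipulation of budget $k$ can be found by backward induction on pairs (position, remaining budget), in $O(k)$ arithmetic operations per edge. Our bounds say in advance how much it must achieve. They do not cover models in which some positions cannot be manipulated, or in which the manipulator cannot see the current position.

Finally, Theorem 1 can be read as a constraint on modelling. If both values of a response remain likely under every manipulation of budget $k$, then any CEG with that behaviour needs order $k^3$ positions. Choosing a small causal CEG therefore commits the modeller to the existence of a short and effective intervention.
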